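\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{url}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}
\title{Exact Evolution Domains for Polynomial Hybrid Synchronous Programs with Refinement Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Evolution Domains for Hybrid Synchronous Programs}
\institute{}
\maketitle

\begin{abstract}
Logics for cyber-physical systems confine continuous motion to an evolution domain, whereas executable synchronous languages interrupt it at zero-crossings. Dane, Chen, Pouzet and Jeannin recently gave a refinement type system for such a language and noted that it has no exact counterpart of the evolution domain. We show that one can be programmed. Our setting is exact real arithmetic, with polynomial dynamics and guards and piecewise rational resets. Given a program and a semialgebraic predicate $Q$ that holds on an initial time interval, we compute an observer, with one stopwatch and finitely many modes, that never alters the program's variables. The observed program has type $\square Q$ under a sound reading of their rule. It reproduces the entire original run if that run is safe, and otherwise becomes Zeno exactly when violations begin. Thus every safe program in this class has the same trajectory as a well-typed one, even if it has no semialgebraic inductive invariant and no safety margin. We also prove that the observer's doubly exponential rate of approach to a violation cannot be improved in general, and that for some safe programs the type of every observer must admit Zeno states.
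\end{abstract}

\section{Introduction}
The software in a cyber-physical system (CPS) acts on a plant that keeps moving between reactions, so a safety argument has to cover every instant of physical time. Modeling languages have two ways of saying where a continuous motion ends. In differential dynamic logic (dL), the command $\dot x=f(x)\ \&\ Q$ evolves only while its \emph{evolution domain} $Q$ holds, and a proof may assume $Q$ throughout~\cite{dl}. In an executable language such as Z\'elus~\cite{zelus}, the motion continues until a guard passes from negative to positive. This \emph{zero-crossing} triggers a reset, and the motion resumes.

Building on refinement types for discrete streams~\cite{marvelus}, Dane \emph{et al.}~\cite{dane} gave a type system for programs of the second kind. They identify the lack of evolution domains as a price of executability. Their rule recovers a small part of the construct: it may assume a conjunction of inequalities $u\le0$, for guards $u$ that pass a first-order test. Everything else must follow from one differential induction, without the differential cuts and ghosts that strengthen dL~\cite{structure}. We ask whether the rest of the construct can be programmed. \emph{Can zero-crossing detectors that merely watch a program confine it to exactly the part of its run that precedes any violation of $Q$, in a way that the typing rule can check?}

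Such detectors can end a run only by firing infinitely often in finite time, and it is well known that stopping time prevents violations~\cite{recipe,surprise}. The difficulty is to stop time only when necessary. A safe trajectory may touch the boundary of $Q$, travel along it, or meet a guard arbitrarily close to states whose reset is unsafe. The detectors must let it pass and must stop its unsafe neighbors, although there may be no state predicate that separates the two.

This paper answers the question positively for programs with polynomial dynamics and guards and piecewise rational resets, interpreted over the reals. We use the typing rule of~\cite{dane} in the reading fixed in Section~\ref{sec:typing}. Our contributions are:
\begin{enumerate}
\item An effective construction of a well-typed, finite-state observer with one stopwatch that implements any semialgebraic evolution domain holding on an initial time interval (Theorem~\ref{thm:main}). The domain need not be open, closed or bounded.
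\item A completeness result: a program in this class is safe if and only if some observer makes it well-typed without shortening its run (Corollary~\ref{cor:complete}).
\item Two limits on what observers can do. Ours approaches a violation with quadratic convergence, and on a linear ramp no well-typed observer converges faster than doubly exponentially (Theorem~\ref{thm:rate}). For a safe program with three variables, no observer has a type free of Zeno states (Theorem~\ref{thm:zeno}).
\end{enumerate}
These results do not decide safety. They show that the type system loses no safe behavior, and that the whole difficulty of a safety proof can be moved into the question of whether time advances.

\section{Preliminaries}
Polynomials have rational coefficients. We identify a state predicate with the semialgebraic set it defines, and use quantifier elimination~\cite{tarski} freely. A total map is \emph{piecewise rational} if it is given by rational functions on the pieces of a finite semialgebraic partition.

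\subsection{Hybrid Synchronous Programs}
A \emph{program} $P$ is an expression
\[
\kw{let\ rec\ der}\ x=f(x)\ \kw{init}\ x_0\ \kw{reset}\ \big(\kw{up}(u_i(x))\to r_i(\kw{last}\ x)\big)_{i\in[1,n]}\ \kw{in}\ x,
\]
where $x$ ranges over $\R^d$, $x_0\in\Q^d$, the field $f$ and the guards $u_i$ are polynomial, and the resets $r_i$ are piecewise rational. Any memory used by the resets is kept in state variables with derivative zero.

Let $\xi_v$ be the maximal solution of $\dot x=f(x)$ with $\xi_v(0)=v$. It is analytic, so a polynomial either vanishes identically along it or has isolated zeros. The definition of~\cite{dane} therefore takes a simple form: a guard has a zero-crossing at time $t$ when it is negative just before $t$ and positive just after.

A \emph{segment} from $v$ follows $\xi_v$ up to the first positive time at which a guard has a zero-crossing. At this \emph{event}, the crossing guard of least index selects the reset that starts the next segment. If there is no event, the segment follows $\xi_v$ for as long as that solution exists. The segments form the \emph{run} of $P$, and the sum $T_P\in(0,\infty]$ of their lengths is its \emph{duration}. For $t<T_P$, we write $x(t)$ for the state after any reset at time $t$, and $x(t^-)$ for the left limit, with $x(0^-)=x_0$. A run is \emph{Zeno} if it has infinitely many events and finite duration.

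\subsection{Lie Derivatives}
Write $\dot p=\nabla p\cdot f$, and $p^{(j)}$ for the $j$-th iterate. We use the following standard facts~\cite{lzz,pt}. For a finite set $\Pi$ of polynomials, one can compute an integer $N\ge2$ and polynomials $\alpha_{p,j}$ such that
\begin{equation}\label{eq:rank}
p^{(N)}=\sum_{j<N}\alpha_{p,j}\,p^{(j)}\qquad(p\in\Pi).
\end{equation}
Along a solution, each $p\in\Pi$ then either vanishes identically or has only zeros of order less than $N$. If $p^{(m)}(v)$ is its first nonzero derivative at $v$, then $p$ has the sign of $p^{(m)}(v)$ just after $v$, and that of $(-1)^mp^{(m)}(v)$ just before.

The following sets are therefore semialgebraic and computable.
\begin{itemize}
\item For semialgebraic $Q$, the set $Q^+$ of states $v$ with $\xi_v(t)\in Q$ for all small $t>0$.
\item For $i\in[1,n]$, the set $F_i$ of states $v$ such that $u_i$ is the guard of least index with a zero-crossing at time $0$ along $\xi_v$.
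\item The set $F_0$ of all remaining states.
\end{itemize}
Let $r_0$ be the identity, and put $R(v)=r_i(v)$ for $v\in F_i$. Then $x(t)=R(x(t^-))$ for all $0<t<T_P$.

\subsection{Verification Via Typing}\label{sec:typing}
The rule (T-DER-FIN) of~\cite{dane} leaves the scope of its side conditions implicit. We state them as they are used in the explanation and soundness proof given there.

A guard $u$ is \emph{active} at $v$ if $u(v)<0$, or if $u(v)=0$ and $\dot u(v)<0$. Let $\Dom(v)$ be the set of states that satisfy $u\le0$ for every guard active at $v$ and agree with $v$ on the variables whose derivative is the zero polynomial. A \emph{differential invariant candidate} $J$ is built from atoms $q\ge0$ and $q>0$ by $\land$ and $\lor$. Its derivative $J'$ is the conjunction of $\dot q\ge0$ over all its atoms. A state $v$ is \emph{admissible} for $(\phi,J)$ if
\[
\text{(A1) } v\in\phi\cap J,\qquad
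\text{(A2) } \Dom(v)\subseteq J',\qquad
\text{(A3) } \Dom(v)\cap J\subseteq\phi.
\]

\begin{definition}
We write $\vdash P:\square Q$ if there are a semialgebraic \emph{refinement} $\phi\subseteq Q$ and candidates $J_0,\dots,J_n$ such that:
\begin{description}
\item[(T1)] $x_0$ is admissible for $(\phi,J_0)$;
\item[(T2)] $r_i(v)$ is admissible for $(\phi,J_i)$ whenever $i\in[1,n]$, $v\in\phi$ and $u_i(v)=0$.
\end{description}
\end{definition}
We do not assume $\phi$ in (A2) or (A3), and we do not count positive guards as active. Readings that do so have weaker premises, so they also accept the derivations we construct.

We need type safety in the following strengthened form.
\begin{lemma}[Type safety]\label{lem:sound}
If $\vdash P:\square Q$ with refinement $\phi$, then there is a semialgebraic set $W\subseteq\phi$ that contains every state $x(t)$ of the run, such that the run from any state of $W$, including its left limits, stays in $\phi$.
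\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\section{Formal Definition of Observers}
A time $t<T_P$ is a \emph{violation} of $Q$ if $x(t)\notin Q$ or $x(t^-)\notin Q$. Let $T_Q$ be the infimum of the violations. If there are none, we put $T_Q=T_P$ and say that $P$ \emph{satisfies} $\square Q$. The condition $T_Q>0$ is equivalent to $x_0\in Q\cap Q^+$ and is thus decidable.

\begin{definition}
An \emph{observer} $O$ for $P$ consists of a tuple $y$ of real registers with a rational initial value $y_0$, finitely many polynomial guards $g_j(x,\tau,y)$, and a piecewise rational update $o(x,\tau,y)$. It is \emph{finite-state} if $o$ has finite range.

The \emph{observed program} $P\|O$ has dynamics $(\dot x,\dot\tau,\dot y)=(f(x),1,0)$ and initial state $z_0=(x_0,0,y_0)$. Its branches are $\kw{up}(u_i)\to\rho_i$ for $i\in[1,n]$, followed by $\kw{up}(g_j)\to\rho_0$ for each $j$, where
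\[
\rho_i(x,\tau,y)=\kw{if}\ \tau>0\land x\in F_i\ \kw{then}\ \big(r_i(x),0,o(x,\tau,y)\big)\ \kw{else}\ z_0.
\]
\end{definition}
The \emph{stopwatch} $\tau$ measures the time since the last event. The test in $\rho_i$ succeeds whenever it is executed. It is there for the type checker: premise (T2) knows only that a guard vanishes, and the test adds that the branch was actually selected.

\begin{lemma}[Passivity]\label{lem:passive}
Start $P\|O$ in a state $(v,\tau,y)$ with $\tau\ge0$. Then no $\kw{else}$ branch of a $\rho_i$ is executed, and the $x$-component of the run is a prefix of the run of $P$ from $v$. If the prefix is proper, the run of $P\|O$ is Zeno.
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\begin{definition}
An observer $O$ \emph{implements the evolution domain} $Q$ on $P$ if $\vdash P\|O:\square Q$ and the run of $P\|O$ has duration exactly $T_Q$.
\end{definition}
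By the two lemmas, no observed program of type $\square Q$ runs for longer than $T_Q$. In particular, none exists when $T_Q=0$.

\section{Motivating Examples}
The first example shows how an observer stops time. The second shows why stopping it at the right moment is harder. We return to both in Section~\ref{sec:verify}.

\subsection{Ramp}
The ramp is $\dot x=1$ with $x_0=-1$ and no guards. It violates $x<0$ at time $1$. Here it is with a stopwatch and one extra detector.
\begin{verbatim}
let rec der (x, tau) = (1. init -1., 1. init 0.) reset
  | up(tau +. x) -> (last x, 0.)
in x
\end{verbatim}
Ensure: $x<0$.

\smallskip\noindent
The detector fires each time the distance to $0$ has been halved. The events occur at times $1-2^{-k}$, so the run has duration $1$.

\subsection{Shuttle}
The shuttle climbs the curve $b=e^a$ until $a=1$ and then retraces it.
\begin{verbatim}
let rec der (a, b, c) = (c init 0., c *. b init 1., 0. init 1.)
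  reset | up(a -. 1.) -> (last a, last b, -1.)
in (a, b)
\end{verbatim}
Ensure: $b\ge1+a$.

\smallskip\noindent
The property holds because $e^a\ge1+a$, with equality at times $0$ and $2$. A detector like the one for the ramp, watching $b-1-a$, would stop this safe run at time~$2$. Yet the observer cannot ignore the boundary, since every returning trajectory slightly below the curve crosses it.

\section{The Domain Observer}\label{sec:construction}
Fix $P$ and a semialgebraic $Q$ with $T_Q>0$. Define
\[
S=Q\cap Q^+,\qquad A=Q\cap R^{-1}(S).
\]
A segment can \emph{start} in $S$, or \emph{arrive} in $A$, without an immediate violation. Let $\Pi$ be a nonempty finite set containing the polynomials in quantifier-free descriptions of $Q$ and $A$, and fix $N$ as in~\eqref{eq:rank}. Membership of $v$ in $Q$ or $A$ depends only on the sign vector $\sg(v)\in\{-1,0,1\}^\Pi$. Call a sign vector \emph{good} if it satisfies the description of $A$.

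At each event, the observer guesses which polynomials will vanish next. If the resulting sign vector is good, it lets those polynomials vanish, but only all together. It keeps every other sign fixed.

\subsection{Modes}
Let $v$ be a state. For $p\in\Pi$, let $m_p$ be the least $m<N$ with $p^{(m)}(v)\ne0$, and let $s_p$ be the sign of this value. If there is no such $m$, put $m_p=\infty$ and $s_p=0$. Thus $s=(s_p)_{p\in\Pi}$ is the sign vector just after $v$. For $G\subseteq\Pi$, let $s^G$ be $s$ with the entries in $G$ replaced by $0$.

The guess consists of the polynomials whose relative rate of change is within a factor $N$ of the largest:
\[
G_0(v)=\Big\{p\in\Pi\ \Big|\ p(v)\ne0,\ \
N\Big|\frac{\dot p(v)}{p(v)}\Big|\ge\Big|\frac{\dot q(v)}{q(v)}\Big|
\text{ for all }q\in\Pi\text{ with }q(v)\ne0\Big\}.
\]
Put $G=G_0(v)$ if $s^{G_0(v)}$ is good, and $G=\emptyset$ otherwise. The \emph{mode} of $v$ is
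\[
\mu(v)=\big((m_p,s_p)_{p\in\Pi},\,G\big).
\]
There are finitely many modes, which we identify with distinct integers, and each is taken on a computable semialgebraic set.

If $v\in S$, then for small $t>0$ the state $\xi_v(t)$ lies in $S$. It also lies in $F_0$, since crossings are isolated, and hence in $A$. Therefore
\begin{equation}\label{eq:good}
\text{both $s$ and $s^G$ are good in every mode of $\mu(S)$.}
\end{equation}

\subsection{Guards and Invariants}
For a polynomial $q$ and for $p\in\Pi$, put
\[
B(q)=\sum_{i=0}^N\frac{(-\tau)^i}{i!}\,q^{(i)},\qquad E_p=\sum_{j<N}\big(p^{(j)}\big)^2.
\]
The backward Taylor polynomial $B(q)$ estimates the value that $q$ had at the last event. It lets an invariant refer to that value without storing it.

Using $|q|\le1+q^2$, compute polynomials $h(x)$ and $H(x)$ such that, everywhere and for all $p\in\Pi$,
\begin{equation}\label{eq:H}
\begin{gathered}
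h\ge3+2\sum_{j<N}|\alpha_{p,j}|,\qquad H\ge2h,\qquad H\ge|\dot h|,\\
H>N!\,\Big(3+2\sum_{k\le2N}|p^{(k)}|\Big).
\end{gathered}
\end{equation}
Figure~\ref{fig:observer} assigns a guard $g_{p,\nu}$ and a candidate $J_{p,\nu}$ to each $p\in\Pi$ and each mode~$\nu$.

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
\text{Case}&\text{Guard }g_{p,\nu}&\text{Candidate }J_{p,\nu}\\\hline
m_p=0,\ p\notin G&\tau^{2N}-s_p\,p&\tau^N+s_pB(p)>0\\
p\in G&\tau^{2N}\sum_{q\in G}q^{2N}-s_p\,p&\tau^N+s_pB(p)>0\\
0<m_p<\infty&\tau H-s_p\,p^{(m_p)}&\bigwedge_{j<m_p,\,\pm}\ \tau^N\pm B(p^{(j)})\ge0\\
m_p=\infty&-1&(\tau h-1)E_p\ge0
\end{array}
\]
\caption{Guards and candidates in mode $\nu=((m_p,s_p)_p,G)$. The rows handle a polynomial that avoids zero, may arrive at zero, leaves zero, and stays at zero.}
\label{fig:observer}
\end{figure}

\begin{definition}
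The \emph{domain observer} $O_Q$ has one register $y$, with $y_0=\mu(x_0)$ and update $o=\mu(R(x))$. Its $|\Pi|+2$ guards are
\[
-\tau,\qquad\tau H-1,\qquad g_p=\sum_\nu e_\nu(y)\,g_{p,\nu}\quad(p\in\Pi),
\]
where $e_\nu$ is the Lagrange polynomial equal to $1$ at $\nu$ and $0$ at the other modes.
\end{definition}

The second row of the figure is what lets safe runs through. For $\tau>0$, its inequalities $g_{p,\nu}\le0$ describe a pinched region in which one polynomial of $G$ can vanish only if all do. This is what the type checker needs. On the other hand, a trajectory along which they do vanish together stays in the region as it nears that point, because $q^{2N}$ vanishes to order at least $2N$ and $p$ to order less than $N$.

\section{Type Safety and Exactness}
The observed program is typed with one refinement and one candidate, shared by all branches:
\begin{equation}\label{eq:type}
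\phi\equiv Q(x)\land\big(\tau>0\Rightarrow A(x)\big),\qquad
J\equiv\bigvee_{\nu\in\mu(S)}\Big(y=\nu\land\bigwedge_{p\in\Pi}J_{p,\nu}\Big).
\end{equation}
Here $y=\nu$ abbreviates two non-strict inequalities.

\begin{lemma}[Typing]\label{lem:typing}
The formulas~\eqref{eq:type} witness $\vdash P\|O_Q:\square Q$.
\end{lemma}
Every added guard is active after each reset. The two guards that do not depend on the mode imply $J'$. Together with the other guards, $J$ confines the sign vector to $\{s,s^G\}$ when $\tau>0$, and~\eqref{eq:good} applies. The full proof is in Appendix~\ref{app:typing}.

\begin{lemma}[No premature stop]\label{lem:progress}
Suppose that the run of $P\|O_Q$ has duration $T<T_P$. Then $x(T^-)\notin A$, and the event times $t_k$ satisfy $T-t_{k+1}\le(T-t_k)^2$ for all large $k$.
\end{lemma}
If events accumulate, the guess $G_0$ eventually becomes correct. A correct guess with a good target would allow no further event before $T$. The full proof is in Appendix~\ref{app:progress}.

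\begin{theorem}[Exact evolution domains]\label{thm:main}
Let $P$ be a program with polynomial dynamics and guards and piecewise rational resets, and let $Q$ be semialgebraic with $T_Q>0$. Then the finite-state observer $O_Q$ implements the evolution domain $Q$ on $P$. The observer and its typing derivation are computable from $P$ and $Q$.
\end{theorem}
\begin{proof}
Every step of Section~\ref{sec:construction} is effective, and Lemma~\ref{lem:typing} gives the derivation. Let $T>0$ be the duration of $P\|O_Q$. By Lemmas~\ref{lem:sound} and~\ref{lem:passive}, $P$ has no violation before $T$, so $T\le T_Q$. Suppose that $T<T_Q$. Then $T<T_P$, and there is no violation at $T$ or shortly afterwards. Hence $x(T^-)\in Q$ and $R(x(T^-))=x(T)\in S$. This says that $x(T^-)\in A$, contrary to Lemma~\ref{lem:progress}.\qed
\end{proof}

\begin{corollary}[Completeness up to observation]\label{cor:complete}
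For a program $P$ and a semialgebraic $Q$, the following are equivalent:
\begin{enumerate}
\item $P$ satisfies $\square Q$;
\item for some observer $O$, we have $\vdash P\|O:\square Q$ and $P\|O$ has duration $T_P$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $P$ satisfies $\square Q$, then $T_Q=T_P>0$ and we take $O=O_Q$. The converse follows from Lemmas~\ref{lem:sound} and~\ref{lem:passive}.\qed
\end{proof}

A Zeno run omits its limit instant, whereas a dL evolution includes its last state if that state lies in $Q$. An ordinary reset that freezes the plant supplies this one instant.

\begin{corollary}\label{cor:dl}
Given a polynomial field $f$, a semialgebraic $Q$ and a rational $x_0\in Q$, one can compute a program of type $\square Q$ whose $x$-component visits exactly the states reachable from $x_0$ by the dL command $\dot x=f(x)\ \&\ Q$.
\end{corollary}
The proof is in Appendix~\ref{app:dl}.

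\subsection{Limits of Observation}
The hand-written ramp observer needs about $\log(1/\varepsilon)$ events to come within $\varepsilon$ of the violation. The domain observer needs $O(\log\log(1/\varepsilon))$, with a constant depending on $P$ and $Q$. On the ramp this order is optimal, even for observers with real-valued registers.

\begin{theorem}[Rate of approach]\label{thm:rate}
\begin{enumerate}
\item If $0<T_Q<T_P$, the event times of $P\|O_Q$ satisfy $T_Q-t_{k+1}\le(T_Q-t_k)^2$ for all large $k$.
\item Let $P$ be the ramp and $O$ any observer with $\vdash P\|O:\square(x<0)$. There is a constant $C$ such that the event times satisfy $1-t_k\ge2^{-C^k}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:rate}.

On a safe program, $O_Q$ never uses its power to stop time. One might hope to replace it by an observer that does not have this power in any state of its type. This is impossible in general.

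\begin{theorem}[Zeno states are necessary]\label{thm:zeno}
Let $P$ be the shuttle and let $Q$ be $b\ge1+a$. Then $P$ satisfies $\square Q$ and has infinite duration from every state, but $\nvdash P:\square Q$. Whenever $\vdash P\|O:\square Q$ with refinement $\phi$, the run of $P\|O$ from some state of $\phi$ with $\tau\ge0$ is Zeno.
\end{theorem}
The proof, in Appendix~\ref{app:zeno}, shows that otherwise the exponential function would be semialgebraic.

\section{Verifying the Examples}\label{sec:verify}
\subsection{Ramp}
Take $\phi\equiv x<0$ and $J\equiv\tau-x>0$. The initial state and the values considered in (T2) have the form $(v,0)$ with $v<0$. They satisfy $\phi$ and $J$, and the guard is active at them. The derivative of $\tau-x$ is $0$, which gives (A2). The guard and $J$ give $x<\tau\le-x$, hence $x<0$, which is (A3). So the program has type $\square(x<0)$, although its only detector leaves $x$ untouched.

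\subsection{Shuttle}
Put $p=b-1-a$, so that $\dot p=c(b-1)$ and $p^{(2)}=c^2b$, and include $p$ and $\dot p$ in $\Pi$. By Theorem~\ref{thm:main}, the observed shuttle has type $\square(p\ge0)$ and runs forever.

On the return leg, $p\sim a^2/2$ and $\dot p\sim-a$ as $a\to0$. The segment that reaches the point of tangency has both polynomials in $G$. The second row of Figure~\ref{fig:observer} tells the type checker that $p$ cannot vanish unless $\dot p$ does, which rules out a transversal exit. At the tangency the guard for $\dot p$ fires. The new mode has $m_p=2$, and the third row certifies that $p$ becomes positive again.

\section{Related Work}
\paragraph{Hybrid Semantics: }
Our language and typing rule are those of Dane \emph{et al.}~\cite{dane}, who also point out that their types say nothing beyond a Zeno time. Theorem~\ref{thm:main} measures the reach of that caveat. Schrammel and Jeannet~\cite{sj} translate in the opposite direction, from zero-crossings to hybrid automata. Within dL, evolution domains can be eliminated by Platzer's ``there and back again'' axiom, which checks the domain afterwards along the reversed flow~\cite{lics}. An observer has to act during the forward run. In numerical simulation, Esposito \emph{et al.}~\cite{ekp} choose step sizes so that a guard is approached from one side, much as in the ramp example. Our observer must also pass through the boundary points that are safe.

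\paragraph{Verifying Hybrid Systems and CPS: }
Invariance of a given semialgebraic set under a polynomial ODE is decidable~\cite{lzz} and completely axiomatized~\cite{pt,panja}. The set $Q^+$ and identity~\eqref{eq:rank} come from this literature. The last row of Figure~\ref{fig:observer} is a short-time polynomial version of the Darboux argument of Platzer and Tan~\cite{pt}. Platzer and Qian~\cite{pq} prove dL complete for robust safety of bounded sets over bounded time. They use Taylor bounds to leave a boundary, as our third row does. These theorems require an inductive invariant or a robustness hypothesis, and the shuttle has neither. Corollary~\ref{cor:complete} needs no such hypothesis, but its conclusion is of a different kind: it produces an equivalent well-typed program, and the equivalence is not certified by the type.

\paragraph{Verification via Instrumentation: }
Abadi and Lamport showed that auxiliary variables and stuttering steps make refinement mappings complete under suitable hypotheses~\cite{al}. Enforcing safety by truncating a run is the principle of Schneider's security automata~\cite{schneider}, and Flanagan inserts run-time checks where refinement typing is inconclusive~\cite{flanagan}. In discrete time, a check can be placed immediately before the offending step, which has no analogue in a continuous segment. Sarwar \emph{et al.}~\cite{sarwar} enforce hybrid properties by corrective interventions, whereas our observers leave the trajectory unchanged. That a component can obtain safety by stopping time is a classical concern for real-time specifications and timed games~\cite{recipe,surprise}. What we add is that the stopping time can be made exact for every semialgebraic domain, by a finite-state observer that one differential induction certifies.

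\section{Discussion}
For polynomial programs, evolution domains can be built from zero-crossings, and the first-order test for active guards is enough to verify the construction. This has a second consequence. Any such program that is safe for a moment can be given the type $\square Q$ by detectors that never write to its variables. If $T_P=\infty$ and $T_Q>0$, then $P$ is safe exactly when the well-typed program $P\|O_Q$ has infinite duration. A guarantee about all of physical time therefore needs a separate proof of time divergence, and that proof can be as hard as the original safety problem.

The construction relies on exact sign tests, so we make no claim about floating-point execution. It also relies on the uniform bound on orders of vanishing given by~\eqref{eq:rank}, which fails for general continuous guards and external inputs. We have not tried to minimize the observer. It remains open whether the mode register can be removed, and whether a fixed number of added detectors always suffices.

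\appendix
\section{Proofs of Lemmas \ref{lem:sound} and \ref{lem:passive}}\label{app:basic}
\begin{proof}[of Lemma~\ref{lem:sound}]
Let $W$ consist of the states $z$ for which there are an index $i$ and a state $v$ admissible for $(\phi,J_i)$ such that $z\in J_i\cap\Dom(v)$ and $z\in\{u\le0\}^+$ for every guard $u$ active at $v$. This is a first-order condition, so $W$ is semialgebraic. It contains every admissible state, since an active guard is negative just after time $0$.

Consider the segment from $z\in W$, with witnesses $i$ and $v$. A guard $u$ active at $v$ is either identically zero along $\xi_z$ or negative just after time $0$. Suppose that it is positive somewhere on the segment. The infimum of the positive times at which it is positive is then an isolated zero, with $u<0$ just before and $u>0$ just after. This is a zero-crossing strictly inside the segment, which is impossible. So the segment, including its endpoint if it has one, lies in $\Dom(v)$.

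By (A2), the polynomial in each atom of $J_i$ is nondecreasing along the segment, so $J_i$ remains true. By (A3), so does $\phi$. Every state before the endpoint lies in $W$, with the same witnesses. At the endpoint, $\phi$ holds and the selected guard vanishes. By (T2), the reset value is admissible and so lies in $W$. The lemma follows from (T1) and induction on segments.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:passive}]
Segments have positive length, so $\tau>0$ at every event. Whether $u_i$ has a zero-crossing at an instant depends only on the value of $x$ at that instant. The original branches have priority, so branch $i\in[1,n]$ is selected exactly when the segment arrives in $F_i$, and an added branch is selected only in $F_0$. Thus the test succeeds, $x$ becomes $R(x)$, and $\tau$ becomes $0$. Between events, $x$ follows $f$ and stays in $F_0$. By induction on events, it follows the run of $P$.

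If there are finitely many events, the last segment is a maximal solution on which no $u_i$ has a zero-crossing, so the two runs have the same duration. A proper prefix therefore has infinitely many events, and its duration is finite.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:typing}}\label{app:typing}
\begin{proof}
For $v\in S$, put $\hat v=(v,0,\mu(v))$. The initial state is $\hat x_0$. Applied to a state $(x,\tau,y)\in\phi$, a reset $\rho_i$ returns $\hat x_0$ if its test fails. If the test succeeds, then $\tau>0$, so $x\in A$, and the result is $\hat v$ with $v=R(x)\in S$. It therefore suffices to show that $\hat v$ is admissible for $(\phi,J)$ for every $v\in S$.

\paragraph{(A1).}
We have $\hat v\in\phi$ because $v\in Q$. At $\tau=0$ we have $B(q)=q$. The candidates in Figure~\ref{fig:observer} then say that $s_pp(v)>0$ if $m_p=0$, that $p^{(j)}(v)=0$ for $j<m_p$ if $0<m_p<\infty$, and that $E_p(v)=0$ if $m_p=\infty$. These hold by the definition of $\mu(v)$.

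\paragraph{(A2).}
At $\hat v$, the guard $-\tau$ is zero with derivative $-1$, and every other added guard is negative. So all added guards are active. In particular, $\Dom(\hat v)$ implies $\tau\ge0$ and $\tau H\le1$. By~\eqref{eq:H}, this gives
\begin{equation}\label{eq:small}
\tau\le1,\qquad0\le\tau h\le\tfrac12,\qquad\tau|\dot h|\le1,\qquad\tau|p^{(k)}|\le1\quad(p\in\Pi,\ k\le2N).
\end{equation}
We check every atom of $J$, in every mode, under these inequalities. The atoms of $y=\nu$ have derivative zero.

The derivative of $B(q)$ telescopes to $(-\tau)^Nq^{(N+1)}/N!$. For $j<N$, the derivative of $\tau^N\pm B(p^{(j)})$ is therefore at least
\[
\tau^{N-1}\Big(N-\frac{\tau\,|p^{(j+N+1)}|}{N!}\Big)\ge0.
\]

Finally, \eqref{eq:rank} gives
\[
\dot E_p=2\sum_{j<N-1}p^{(j)}p^{(j+1)}+2p^{(N-1)}\sum_{j<N}\alpha_{p,j}\,p^{(j)},
\]
so $|\dot E_p|\le(2+2\sum_j|\alpha_{p,j}|)E_p\le(h-1)E_p$. The derivative of $(\tau h-1)E_p$ is then
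\[
(h+\tau\dot h)E_p+(\tau h-1)\dot E_p\ \ge\ (h-1)E_p-|\dot E_p|\ \ge\ 0.
\]

\paragraph{(A3).}
Let $(x,\tau,y)\in\Dom(\hat v)\cap J$. Then $y=\nu=\mu(v')$ for some $v'\in S$. For each $p\in\Pi$, both $J_{p,\nu}$ and $g_{p,\nu}\le0$ hold, and so does~\eqref{eq:small}.

Suppose that $\tau=0$. The candidates give $s_pp(x)>0$ if $m_p=0$, and $p(x)=0$ otherwise. Thus $\sg(x)=\sg(v')$, so $x\in Q$ and $\phi$ holds.

Suppose that $\tau>0$. We take the rows of Figure~\ref{fig:observer} in order.
\begin{enumerate}
\item If $m_p=0$ and $p\notin G$, then $s_pp\ge\tau^{2N}>0$.
\item For $p\in G$, we have $s_pp\ge\tau^{2N}\sum_{q\in G}q^{2N}$. Either all members of $G$ vanish, or $s_pp>0$ for all $p\in G$.
\item Let $m=m_p$ satisfy $0<m<N$. Expanding the definition of $B$ gives
\begin{equation}\label{eq:taylor}
\sum_{j<m}\frac{\tau^j}{j!}B(p^{(j)})=\sum_{k<N+m}\gamma_k\tau^kp^{(k)},
\qquad
\gamma_k=\sum_{\substack{i+j=k\\0\le i\le N,\ 0\le j<m}}\frac{(-1)^i}{i!\,j!}.
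\end{equation}
By the binomial theorem, $\gamma_0=1$, $\gamma_k=0$ for $0<k<m$, and $\gamma_m=-1/m!$. Also $|\gamma_k|\le2^k/k!\le2$ for all $k$. By $J_{p,\nu}$ and $\tau\le1$, the left side of~\eqref{eq:taylor} has absolute value at most $3\tau^N\le3\tau^{m+1}$. Hence, by~\eqref{eq:H},
\[
\Big|p-\frac{\tau^m}{m!}p^{(m)}\Big|\le\tau^{m+1}\Big(3+2\sum_{k\le2N}|p^{(k)}|\Big)<\frac{\tau^{m+1}H}{m!}.
\]
The guard gives $s_pp^{(m)}\ge\tau H$, and so $s_pp>0$.
\item If $m_p=\infty$, then $\tau h-1<0$ forces $E_p=0$, and so $p=0$.
\end{enumerate}
Thus $\sg(x)\in\{s,s^G\}$. By~\eqref{eq:good}, $x\in A\subseteq Q$, and $\phi$ holds.\qed
\end{proof}

\section{Proof of Lemma \ref{lem:progress}}\label{app:progress}
\begin{proof}
By Lemma~\ref{lem:passive}, there are infinitely many events, at times $t_k\uparrow T$. Put $\delta_k=T-t_k$, $\tau_k=t_{k+1}-t_k$ and $w=x(T^-)$.

Since $T<T_P$, the run of $P$ has finitely many events up to time $T$. On some interval $I=(T-\eta,T)$ it has none, and $x(t)=\xi_w(t-T)$ there. By analyticity, we may shrink $I$ so that each $p\in\Pi$ is either identically zero or nowhere zero on $I$. Let $\Pi_1$ be the set of polynomials of the second kind, and let $s$ be the constant sign vector on $I$. Put
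\[
Z=\{p\in\Pi_1\mid p(w)=0\},\qquad\text{so that}\qquad\sg(w)=s^Z.
\]
For $t_k\in I$, the mode chosen at $t_k$ has sign vector $s$, with $m_p=0$ for $p\in\Pi_1$ and $m_p=\infty$ otherwise.

\paragraph{The guard that fires.}
For large $k$, the event at $t_{k+1}$ is caused by an added guard, which vanishes at $(x(t_{k+1}),\tau_k,\mu(x(t_k)))$. We have $\tau_k>0$, $\tau_k\to0$ and $x(t_k)\to w$. So for large $k$ this guard is neither $-\tau$ nor $\tau H-1$. It is not $g_p$ with $p\notin\Pi_1$, which equals $-1$. It is not $g_p$ with $p\in\Pi_1\setminus Z$ either, because in both of the first two rows of Figure~\ref{fig:observer} its value tends to $-|p(w)|<0$. Hence it is $g_p$ for some $p\in Z$. In particular, $Z\ne\emptyset$.

\paragraph{The guess is eventually correct.}
Each $p\in Z$ vanishes at $T$ to some order $\ell_p\in[1,N-1]$. Therefore $(T-t)\,|\dot p/p|\to\ell_p$ as $t\uparrow T$, and
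\begin{equation}\label{eq:order}
(T-t)^N\le|p(x(t))|=O(T-t)\qquad\text{for $t<T$ close to $T$}.
\end{equation}
For $p\in\Pi_1\setminus Z$, we have $(T-t)\,|\dot p/p|\to0$. Since $Z\neq\emptyset$ and $N\ell_p>\ell_q\ge1$ for all $p,q\in Z$, it follows that $G_0(x(t_k))=Z$ for large $k$.

\paragraph{Conclusion.}
Suppose that $w\in A$. Then $s^Z$ is good, so $G=Z$ for large $k$. The vanishing of $g_p$ at $t_{k+1}$ and~\eqref{eq:order} give
\[
\delta_{k+1}^N\le|p(x(t_{k+1}))|=\tau_k^{2N}\sum_{q\in Z}q(x(t_{k+1}))^{2N}=O(\delta_{k+1}^{2N}).
\]
This is impossible, since $\delta_{k+1}$ is positive and tends to $0$. Hence $w\notin A$. Then $s^Z$ is not good, so $G=\emptyset$ for large $k$, and the vanishing of $g_p$ gives
\[
\delta_{k+1}^N\le|p(x(t_{k+1}))|=\tau_k^{2N}\le\delta_k^{2N}.
\]
Thus $\delta_{k+1}\le\delta_k^2$.\qed
\end{proof}

\section{Proof of Corollary \ref{cor:dl}}\label{app:dl}
\begin{proof}
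Write $\xi=\xi_{x_0}$. Let $D$ be the interval of times $t\ge0$ such that $\xi$ is defined and lies in $Q$ on $[0,t]$, and let $T=\sup D$. The dL command reaches exactly $\xi(D)$.

Let $\chi$ be the indicator function of $Q^+$, taken with respect to $f$. Let $P$ have dynamics $\dot x=\kappa f(x)$, $\dot\kappa=0$ and initial state $(x_0,\chi(x_0))$. For each polynomial $p$ in the description of $Q$, give it the guards $p$ and $-p$, both with reset $(x,\kappa)\mapsto(x,\chi(x))$.

If $T=0$, then $x_0\notin Q^+$, and $P$ rests at $x_0$ forever. Assume $T>0$. For $t<T$ we have $\xi(t)\in Q^+$, so $\kappa$ remains $1$. Events along $\xi$ are isolated, so $P$ follows $\xi$ on $[0,T)$. There are two cases.
\begin{itemize}
\item If $T\in D$, then $\xi(T)\in Q\setminus Q^+$. The sign vectors just before and just after $T$ differ, so some guard has a zero-crossing at $T$. Then $\kappa$ becomes $0$, and $P$ rests at $\xi(T)$ forever.
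\item If $T\notin D$, then either $\xi$ ends at $T\le\infty$ or $\xi(T)\notin Q$. In both situations $T_Q=T$.
\end{itemize}
In every case $T_Q>0$, and the values of $x$ before $T_Q$ are exactly $\xi(D)$. By Theorem~\ref{thm:main}, $P\|O_Q$ is the required program.\qed
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:progress}.

For part 2, let $\hgt$ be the absolute logarithmic Weil height of an algebraic number. We use the following standard facts~\cite[Chapter~1]{bg}.
\begin{itemize}
\item Both $\hgt(\beta\pm\beta')$ and $\hgt(\beta\beta')$ are at most $\hgt(\beta)+\hgt(\beta')+\log2$, and $\hgt(1/\beta)=\hgt(\beta)$.
\item A root of a nonzero polynomial has height at most $\log2$ plus the sum of the heights of the coefficients.
\item If $\beta\ne0$, then $\log|\beta|\ge-[\Q(\beta):\Q]\hgt(\beta)$.
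\end{itemize}
Let $(x_k,0,y_k)$ be the state after the $k$-th event. By Lemmas~\ref{lem:sound} and~\ref{lem:passive}, $x_k=t_k-1<0$. The length $\tau_k$ of the next segment is a root of a polynomial $\tau\mapsto g_j(x_k+\tau,\tau,y_k)$, which is nonzero because it changes sign. The next state is obtained from $(x_k,\tau_k,y_k)$ by one of finitely many fixed rational maps.

Let $C_1$ bound the degrees of the guards. By induction, $x_k$ and the entries of $y_k$ lie in a number field of degree at most $C_1^k$. Let $\eta_k$ be one plus the largest of their heights. The first two facts give $\eta_{k+1}\le C_2\eta_k$, where $C_2$ depends only on $O$. The third gives $\log|x_k|\ge-\eta_0(C_1C_2)^k$, and the claim follows.\qed
\end{proof}

\section{Proof of Theorem \ref{thm:zeno}}\label{app:zeno}
\begin{proof}
The run of the shuttle satisfies $b=e^a\ge1+a$. From any state, solutions exist for all time, and there is at most one event because $a$ decreases after a reset. So every run has infinite duration.

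We claim that no semialgebraic set $X$ both contains all states $x(t)$ of the run and consists of states from which $P$ satisfies $\square Q$. Suppose that $X$ is such a set, and let $0<a<1$. The run passes through $(a,e^a,-1)$, so this state lies in $X$. From any state $(a,b,-1)$, the shuttle reaches $(0,be^{-a},-1)$ without an event, so safety requires $b\ge e^a$. Hence
\[
e^a=\min\{b\mid(a,b,-1)\in X\}\qquad(0<a<1).
\]
The right side is a semialgebraic function of $a$, and the left side is not. This proves the claim. With Lemma~\ref{lem:sound}, it gives $\nvdash P:\square Q$.

Now let $\vdash P\|O:\square Q$ with refinement $\phi$, and take $W\subseteq\phi$ from Lemma~\ref{lem:sound}. Suppose that no run from a state of $\phi$ with $\tau\ge0$ is Zeno. By Lemma~\ref{lem:passive}, every run from $W\cap\{\tau\ge0\}$, including the run from $z_0$, then projects onto an entire run of $P$. By Lemma~\ref{lem:sound}, that run satisfies $\square Q$. The projection of $W\cap\{\tau\ge0\}$ onto $(a,b,c)$ is thus a set $X$ of the kind just excluded.\qed
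\end{proof}

\end{document}
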